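# The Exact Reachable Set of the Closed-Loop State Transition Matrix of an LTV System

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which closed-loop state transition matrices of a linear time-varying (LTV) system can be produced by state feedback on a given finite interval. The only hypotheses are that the system matrix is integrable and the input matrix is square integrable. A target with positive determinant is reachable if and only if it satisfies one linear constraint and at most $n^2$ rank-or-determinant tests on Gramians, where $n$ is the state dimension. From this we derive a necessary and sufficient rank condition for controllability of the state transition matrix. Liu, Zhang, and Tsiotras treated these problems assuming that the interval splits into five pieces, each with the Gramian rank of the whole interval. Their conclusion already holds with three pieces, and it can fail with two in every dimension $n\ge2$.

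## I. Introduction

This paper concerns the LTV system
$$\dot x(t)=A(t)x(t)+B(t)u(t),\qquad 0\le t\le T, \tag{1}$$
with $x(t)\in\mathbb R^n$ and $u(t)\in\mathbb R^m$. Under the feedback $u=K(t)x$, its state transition matrix obeys
$$\dot\Phi(t,0)=[A(t)+B(t)K(t)]\Phi(t,0),\qquad \Phi(0,0)=I. \tag{2}$$
With $K$ as the input, (2) is a bilinear system on the group $\mathrm{GL}^+(n,\mathbb R)$ of real matrices with positive determinant. We ask which values $\Phi(T,0)$ can take.

For a constant controllable pair $(A,B)$, the question was studied by Brockett [1]. Abdelgalil and Georgiou [2] proved that all of $\mathrm{GL}^+(n,\mathbb R)$ is then reachable in any positive time. Their proof uses Ballantine's factorization into five positive definite matrices [3].

The closest earlier work is that of Liu, Zhang, and Tsiotras [4], who extended this approach to time-varying and possibly uncontrollable pairs. They assume that $[0,T]$ can be cut into five subintervals, each with the same Gramian rank as $[0,T]$. Under this assumption they show that the reachable set is a translate of an explicit group. They ask whether the assumption can be weakened or dropped.

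The problem also appears in the control of Lyapunov invariants, under the name *global attainability*; see Makarov and Popova [5], [6] and the sufficient condition in [7]. Kozlov [8], [9] relates uniform complete controllability to uniform global attainability on a suitable horizon. Those results are uniform in the initial time, an aspect not treated here. To our knowledge, no earlier work describes the reachable set of a general LTV system on a prescribed interval.

This paper makes three *contributions*. First, we give that description with no structural assumption on $(A,B)$. In general the reachable set is not a translate of a group. Second, we give a necessary and sufficient condition for the conclusion of [4], and hence for controllability of (2). Third, we find the optimal number of pieces in the assumption of [4], which is three. We also find the worst-case number of periods needed by a controllable periodic system, which is $2n$ for $n\ge2$.

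Section II states the problems and Section III the results. Sections IV and V supply the analytic and algebraic tools. The two theorems are proved in Sections VI and VII, and examples follow in Section VIII. The Appendix contains the proofs of two lemmas and of the corollaries.

## II. Problem Formulation

Throughout, $A$ is integrable and $B$ is square integrable on $[0,T]$. A gain $K$ is admissible if it is measurable and $BK$ is integrable. The gains constructed below are piecewise continuous whenever $B$ is.

We call $\Phi_{\rm f}$ *reachable* if some admissible gain yields $\Phi(T,0)=\Phi_{\rm f}$, and we write $\mathcal E_T$ for the set of reachable matrices. System (2) is *controllable* on $[0,T]$ if $\mathcal E_T=\mathrm{GL}^+(n,\mathbb R)$. The following problems were posed in [4].

**Problem 1.** Given $(A(t),B(t))$ and $T$, determine $\mathcal E_T$.

**Problem 2.** Characterize the pairs $(A(t),B(t))$ for which (2) is controllable on $[0,T]$.

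## III. Main Results

Let $\Phi_A$ be the state transition matrix of $A$, and put $\hat B(t)=\Phi_A(0,t)B(t)$. For $s\le t$, define
$$W[s,t]=\int_s^t\hat B(\tau)\hat B(\tau)^{\mathsf T}d\tau,\qquad \mathcal V[s,t]=\operatorname{range}W[s,t],\qquad \rho[s,t]=\operatorname{rank}W[s,t].$$
The matrix $W[s,t]$ is congruent to the controllability Gramian of (1) on $[s,t]$. Its range is the smallest subspace that contains $\operatorname{range}\hat B(\tau)$ for almost every $\tau\in[s,t]$. Let $\mathcal H=\mathcal V[0,T]$ and $r=\dim\mathcal H$, and let $P_H$ be the orthogonal projection onto $\mathcal H^\perp$.

For a subspace $\mathcal V\subseteq\mathbb R^n$, define the group
$$\mathcal G(\mathcal V)=\{X\in \mathrm{GL}^+(n,\mathbb R):\operatorname{range}(X-I)\subseteq\mathcal V\},$$
and put $\mathcal R_T=\Phi_A(T,0)\,\mathcal G(\mathcal H)$. We say that $[0,T]$ *has $k$ pieces* if it can be partitioned into $k$ subintervals on each of which $\rho$ equals $r$. In this language, [4, Theorem 2] states that five pieces imply $\mathcal E_T=\mathcal R_T$.

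For $0\le i,j<r$, define
$$\alpha_i=\max\{s:\rho[0,s]\le i\},\qquad \omega_j=\min\{t:\rho[t,T]\le j\}.$$
These times exist because $W$ is continuous and rank is lower semicontinuous.

**Theorem 1.** *Let $\Phi_{\rm f}\in\mathrm{GL}^+(n,\mathbb R)$, let $\Psi=\Phi_A(0,T)\Phi_{\rm f}$, and put*
$$N[s,t]=\Psi W[0,s]\Psi^{\mathsf T}+W[t,T]+P_H .$$
*The following are equivalent.*

*i) $\Phi_{\rm f}$ is reachable.*

*ii) $\Psi\in\mathcal G(\mathcal V[t,T])\,\mathcal G(\mathcal V[s,t])\,\mathcal G(\mathcal V[0,s])$ for all $0\le s\le t\le T$.*

*iii) $P_H\Psi=P_H$, and for all $0\le s\le t\le T$,*
$$\operatorname{rank}W[s,t]+\operatorname{rank}N[s,t]>n\quad\text{or}\quad\det\big(\Psi W[s,t]+N[s,t]\big)>0. \tag{3}$$

*iv) $P_H\Psi=P_H$, and (3) holds at the at most $r^2$ pairs $(s,t)=(\min\{\alpha_i,\omega_j\},\omega_j)$, $0\le i,j<r$.*

**Remark 1.** Condition ii) says that every obstruction can be seen at two instants. If, for each pair of times, some open-loop matrix trajectory from $I$ to $\Phi_{\rm f}$ has positive determinant at those two times, then some trajectory has positive determinant at all times. Single instants do not suffice; see Section VIII-B.

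For the next result, put $\kappa(s,t)=\max\{\rho[0,s],\rho[t,T]\}$.

**Theorem 2.** *The equality $\mathcal E_T=\mathcal R_T$ holds if and only if*
$$\rho[s,t]+\kappa(s,t)>r\qquad\text{for all } s\le t \text{ with } 0<\kappa(s,t)<r. \tag{4}$$
*In particular, (2) is controllable on $[0,T]$ if and only if $W[0,T]\succ0$ and (4) holds.*

**Corollary 1.**

*i) The set $\mathcal E_T$ is open in $\mathcal R_T$. It is dense in $\mathcal R_T$ if and only if $\rho[0,t]+\rho[t,T]>r$ whenever both terms are positive. In particular, two pieces imply density.*

*ii) Three pieces are sufficient for $\mathcal E_T=\mathcal R_T$, and two are necessary.*

*iii) For each $n\ge2$, there is a system with $W[0,T]\succ0$ and two pieces for which (2) is not controllable.*

**Corollary 2.** *Let $A$ and $B$ have period $\theta$, and suppose that $W[0,\mu\theta]\succ0$ for some positive integer $\mu$, taken minimal. Then (2) is controllable over $\min\{2\mu+1,2n\}$ periods. If $\mu=n\ge2$, it is not controllable over $2n-1$ periods.*

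For comparison, [4, Theorem 1] guarantees controllability over $5\mu$ periods.

## IV. Piecewise Feedback Gains and the Riccati Equation

In this section we cut $[0,T]$ into finitely many intervals, on each of which a whole group $\mathcal G(\mathcal V)$ can be realized.

Put $X(t)=\Phi_A(0,t)\Phi(t,0)$. Then (2) becomes
$$\dot X=\hat B(t)K(t)\Phi_A(t,0)X,\qquad X(0)=I. \tag{5}$$
Let $L\in\mathbb R^{n\times n}$ be such that $I+W[a,\tau]L$ is invertible for all $\tau\in[a,c]$. On that interval, take
$$K=-B^{\mathsf T}\Pi,\qquad \Pi(\tau)=-\Phi_A(0,\tau)^{\mathsf T}L\big(I+W[a,\tau]L\big)^{-1}\Phi_A(0,\tau). \tag{6}$$
These are the gains used in [4]: the matrix $\Pi$ solves the Riccati equation $\dot\Pi=-A^{\mathsf T}\Pi-\Pi A+\Pi BB^{\mathsf T}\Pi$. Substitution in (5) shows that
$$X(\tau)=(I+W[a,\tau]L)X(a). \tag{7}$$

Call $[a,c]$ *divisible* if it can be partitioned into four subintervals $[a',c']$, each with $\mathcal V[a',c']=\mathcal V[a,c]$.

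**Lemma 1.** *The interval $[0,T]$ has a finite partition into divisible intervals.*

The proof is in the Appendix. The next statement is a variant of [4, Theorem 2]. Its proof adapts the ideas of Proposition 3 and Corollary 3 of that paper. In place of Ballantine's theorem, we use factors with positive definite symmetric part, whose products are studied in [10].

**Proposition 1.** *Let $[a,c]$ be divisible and let $g\in\mathcal G(\mathcal V[a,c])$. Then a gain of the form (6) on each of the four subintervals achieves $X(c)=gX(a)$.*

*Proof.* Choose orthonormal coordinates in which $\mathcal V[a,c]$ is spanned by the first $d$ basis vectors. The case $d=0$ is trivial. Let $\mathcal A$ be the set of real $d\times d$ matrices $S$ with $S+S^{\mathsf T}\succ0$.

First, consider one subinterval $[a',c']$. Let $\bar W(\tau)$ be the upper left $d\times d$ block of $W[a',\tau]$, and let $\bar W=\bar W(c')\succ0$. Given $S\in\mathcal A$ and $C\in\mathbb R^{d\times(n-d)}$, put
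$$L=\begin{bmatrix}S-\bar W^{-1}&\bar W^{-1}C\\0&0\end{bmatrix},\qquad\text{so that}\qquad I+W[a',c']L=\begin{bmatrix}\bar WS&C\\0&I\end{bmatrix}. \tag{8}$$
Suppose that $I+W[a',\tau]L$ is singular. Then there is a nonzero $x\in\mathbb R^d$ with $x=\bar W(\tau)y$, where $y=(\bar W^{-1}-S)x$. From $0\preceq\bar W(\tau)\preceq\bar W$ we get $\bar W(\tau)\bar W^{-1}\bar W(\tau)\preceq\bar W(\tau)$. Hence
$$x^{\mathsf T}\bar W^{-1}x\le y^{\mathsf T}\bar W(\tau)y=x^{\mathsf T}y=x^{\mathsf T}\bar W^{-1}x-x^{\mathsf T}Sx,$$
which contradicts $S\in\mathcal A$. By (7), the second matrix in (8) is therefore realized on $[a',c']$.

Next, concatenate the four subintervals, whose Gramian blocks we denote by $\bar W_1,\dots,\bar W_4$. Take $C=0$ on the first three. The upper right block of the product is then the last $C$, which is arbitrary. The set $\mathcal A$ is invariant under congruence, so $\mathcal Ah=h^{-\mathsf T}\mathcal A$ for every invertible $h$. Thus the upper left block ranges over
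$$\bar W_4\mathcal A\,\bar W_3\mathcal A\,\bar W_2\mathcal A\,\bar W_1\mathcal A=\bar W_4\bar W_3^{-1}\bar W_2\bar W_1^{-1}\mathcal A^4 .$$
Every element of $\mathrm{GL}^+(d,\mathbb R)$ is a rotation times a positive definite matrix. Every rotation is the cube of a rotation with angles in $[-\pi/3,\pi/3]$, and the latter lies in $\mathcal A$. So the displayed set contains $\mathrm{GL}^+(d,\mathbb R)$. ∎

## V. Factorization with Prescribed Directions

This section contains the algebraic core of the paper. We repeatedly use the following fact: if $\operatorname{range}(X-I)\subseteq\mathcal V$, then $X\mathcal V\subseteq\mathcal V$ and $\det X=\det(X|_{\mathcal V})$.

Let $\mathcal H$ be any subspace, of dimension $r$, and let $\Psi$ be a possibly singular matrix with $\operatorname{range}(\Psi-I)\subseteq\mathcal H$. Let $(\mathcal P,\mathcal M,\mathcal F)$ be a triple of subspaces with sum $\mathcal H$, representing the past, middle, and future input directions. Put
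$$\mathcal N=\Psi\mathcal P+\mathcal F\subseteq\mathcal H .$$
When $\mathcal H=\mathcal M\oplus\mathcal N$, let $\pi$ be the projection of $\mathcal H$ onto $\mathcal M$ along $\mathcal N$, and put $\delta=\det(\pi\Psi|_{\mathcal M})$. By convention, $\delta=1$ if $\mathcal M=0$. We say that $\Psi$ *passes* the triple if
$$\dim\mathcal M+\dim\mathcal N>r,\qquad\text{or}\qquad \mathcal H=\mathcal M\oplus\mathcal N\ \text{ and }\ \delta>0. \tag{9}$$

The first lemma, proved in the Appendix, identifies (9) with (3).

**Lemma 2.** *In the setting of Theorem 1, suppose that $P_H\Psi=P_H$. Then (3) holds at $(s,t)$ if and only if $\Psi$ passes $(\mathcal V[0,s],\mathcal V[s,t],\mathcal V[t,T])$.*

**Lemma 3.** *If $\Psi$ passes a triple, it passes every triple obtained by enlarging the three subspaces within $\mathcal H$.*

*Proof.* Passing implies $\dim\mathcal M+\dim\mathcal N\ge r$. An enlargement either leaves both $\mathcal M$ and $\mathcal N$ unchanged or increases this sum. ∎

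**Lemma 4.** *Suppose that $X$ and $Y$ are invertible and*
$$\operatorname{range}(X-I)\subseteq\mathcal P,\qquad \operatorname{range}(Y-X)\subseteq\mathcal M,\qquad \operatorname{range}(\Psi-Y)\subseteq\mathcal F .$$
*Then $\mathcal M+\mathcal N=\mathcal H$. If this sum is direct, then $\delta=\det Y/\det X$. In particular, $\Psi$ passes the triple if $\det X>0$ and $\det Y>0$.*

*Proof.* We have $\mathcal P=X\mathcal P\subseteq\Psi\mathcal P+\mathcal M+\mathcal F$, which gives the first claim.

Let $g=YX^{-1}$. Then $\operatorname{range}(g-I)\subseteq\mathcal M$, so $g\mathcal M=\mathcal M$ and $\det g=\det(g|_{\mathcal M})$. For $x\in\mathcal M$, the vector $X^{-1}x-x=(I-X)X^{-1}x$ lies in $\mathcal P$. Hence
$$\Psi x\equiv\Psi X^{-1}x\equiv YX^{-1}x=gx\pmod{\mathcal N}.$$
If the sum is direct, this gives $\pi\Psi|_{\mathcal M}=g|_{\mathcal M}$. ∎

Steering a transition matrix through a chain of rank-one updates with positive determinants is a device used by Makarov and Popova [5], [6]. The next result decides exactly when such a chain exists, for an arbitrary sequence of directions.

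**Proposition 2.** *Let $b_1,\dots,b_k$ be nonzero vectors with span $\mathcal H$, and let $\Psi\in\mathcal G(\mathcal H)$. For $0\le i\le j\le k$, put*
$$\mathcal P_i=\operatorname{span}(b_1,\dots,b_i),\quad \mathcal M_{ij}=\operatorname{span}(b_{i+1},\dots,b_j),\quad \mathcal F_j=\operatorname{span}(b_{j+1},\dots,b_k).$$
*Then $\Psi\in\mathcal G(\mathbb Rb_k)\cdots\mathcal G(\mathbb Rb_1)$ if and only if $\Psi$ passes $(\mathcal P_i,\mathcal M_{ij},\mathcal F_j)$ for all $i\le j$.*

*Proof.* Necessity follows from Lemma 4, with $X$ and $Y$ the products of the first $i$ and the first $j$ factors, counted from the right.

We prove sufficiency by induction on $k$. If $k=0$, then $\Psi=I$. For $k\ge1$, write
$$b=b_k,\qquad \mathcal H'=\mathcal P_{k-1},\qquad \mathcal F'_j=\operatorname{span}(b_{j+1},\dots,b_{k-1}).$$
It suffices to find $\Psi'\in\mathcal G(\mathcal H')$ such that $\operatorname{range}(\Psi-\Psi')\subseteq\mathbb Rb$ and $\Psi'$ passes $(\mathcal P_i,\mathcal M_{ij},\mathcal F'_j)$ for all $i\le j\le k-1$. Indeed, $\Psi\Psi'^{-1}$ then lies in $\mathcal G(\mathbb Rb)$, and the induction hypothesis applies to $\Psi'$.

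From now on, $i\le j\le k-1$. Put $\mathcal N_{ij}=\Psi\mathcal P_i+\mathcal F_j$ and $\mathcal N'_{ij}=\Psi'\mathcal P_i+\mathcal F'_j$. Whenever $\operatorname{range}(\Psi-\Psi')\subseteq\mathbb Rb$, we have
$$\mathcal N_{ij}=\mathcal N'_{ij}+\mathbb Rb. \tag{10}$$

**Case 1: $b\notin\mathcal H'$.** Here $\mathcal H=\mathcal H'\oplus\mathbb Rb$. Define $\Psi'-I$ by projecting the columns of $\Psi-I$ onto $\mathcal H'$ along $b$. Then $\mathcal N'_{ij}\subseteq\mathcal H'$, and the sum in (10) is direct.

In passing from $\Psi$ to $\Psi'$, both $\dim\mathcal N$ and $\dim\mathcal H$ drop by one. Moreover, $\mathcal H=\mathcal M_{ij}\oplus\mathcal N_{ij}$ if and only if $\mathcal H'=\mathcal M_{ij}\oplus\mathcal N'_{ij}$, and the two values of $\delta$ then agree. So $\Psi'$ passes all its triples. The pair $(0,k-1)$ gives $\det\Psi'>0$, and hence $\Psi'\in\mathcal G(\mathcal H')$.

**Case 2: $b\in\mathcal H'$.** Now $\mathcal H'=\mathcal H$. Let $q$ be the least index with $b\notin\mathcal F'_q$, so that $1\le q\le k-1$. Choose $\lambda\perp\mathcal F'_q$ with $\lambda^{\mathsf T}b=1$. We look for $\Psi'$ in the family
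$$\Psi'=(I-b\lambda^{\mathsf T})\Psi+bw^{\mathsf T},\qquad w\in\mathbb R^n .$$
For $j\ge q$, define $\mathcal Z_{ij}=\{x\in\mathcal P_i:\Psi x\in\mathcal F_j\}$. Since $\mathcal F_j=\mathcal F'_j\oplus\mathbb Rb$ and $\Psi$ is invertible,
$$\Psi'x\in(w^{\mathsf T}x)\,b+\mathcal F'_j\qquad\text{for }x\in\mathcal Z_{ij}, \tag{11}$$
$$\dim\mathcal N_{ij}=\dim\mathcal P_i+\dim\mathcal F'_j+1-\dim\mathcal Z_{ij}. \tag{12}$$

*Step 1: forced intermediate matrices.* We always have $\mathcal H=\mathcal P_j+\mathcal F'_j$. Call $j$ a *cut* if this sum is direct. For a cut $j$, let $\pi_j$ project $\mathcal H$ onto $\mathcal P_j$ along $\mathcal F'_j$, and put
$$X_j=I+\pi_j(\Psi'-I),\qquad d_j(w)=\det X_j=\det(\pi_j\Psi'|_{\mathcal P_j}).$$
The function $d_j$ is affine, because $X_j$ depends on $w$ only through the term $(\pi_jb)w^{\mathsf T}$, of rank at most one.

Two indices $i\le j$ are both cuts exactly when $\mathcal H=\mathcal P_i\oplus\mathcal M_{ij}\oplus\mathcal F'_j$. In that case, decomposing the columns of $\Psi'-I$ gives
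$$\operatorname{range}(X_i-I)\subseteq\mathcal P_i,\quad\operatorname{range}(X_j-X_i)\subseteq\mathcal M_{ij},\quad\operatorname{range}(\Psi'-X_j)\subseteq\mathcal F'_j. \tag{13}$$
Steps 2 and 3 show that all the $d_j$ can be made positive at once.

*Step 2: the form of $d_j$.* Let $j<q$ be a cut. Then $\mathcal F'_j=\mathcal F_j$ and $\pi_jb=0$, so $d_j=\det(\pi_j\Psi|_{\mathcal P_j})$ is constant. It is the number $\delta$ of $\Psi$ at the pair $(0,j)$, and hence is positive.

Let $j\ge q$ be a cut. Since $\Psi$ passes at $(j,j)$, we have $\mathcal N_{jj}=\mathcal H$. By (12), $\dim\mathcal Z_{jj}=1$. Now $d_j(w)=0$ if and only if $\Psi'x\in\mathcal F'_j$ for some nonzero $x\in\mathcal P_j$. Any such $x$ lies in $\mathcal Z_{jj}$. By (11), the zero set of $d_j$ is therefore exactly the hyperplane $\mathcal Z_{jj}^\perp$. Since $d_j$ is affine,
$$d_j(w)=w^{\mathsf T}z_j\qquad\text{for some nonzero }z_j\in\mathcal Z_{jj}.$$

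*Step 3: the sign requirements are compatible.* Let $i<j$ be consecutive cuts with $i\ge q$. If $z_j\notin\mathcal P_i$, then $z_j$ is outside the span of all earlier vectors $z_l$, since these lie in $\mathcal P_i$.

Suppose instead that $z_j\in\mathcal P_i$. Then $z_j\in\mathcal Z_{ij}\subseteq\mathcal Z_{ii}$. Thus $\dim\mathcal Z_{ij}=1$ and $z_j=\gamma z_i$ with $\gamma\ne0$. By (12), $\dim\mathcal M_{ij}+\dim\mathcal N_{ij}=r$. Since $\Psi$ passes at $(i,j)$, we get $\mathcal H=\mathcal M_{ij}\oplus\mathcal N_{ij}$ and $\delta>0$.

Take any $w$ with $w^{\mathsf T}z_i\ne0$. Then $X_i$ and $X_j$ are invertible, and (13) gives $\operatorname{range}(\Psi-X_j)\subseteq\mathcal F_j$. Lemma 4, applied to $\Psi$, yields
$$\gamma=d_j(w)/d_i(w)=\delta>0 .$$

Hence each $z_j$ after the first is either independent of all its predecessors or a positive multiple of the preceding one. All the $z_j$ are thus positive multiples of members of a linearly independent family. Consequently, the open set
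$$\Omega=\{w:d_j(w)>0\text{ for every cut }j\}$$
is nonempty.

*Step 4: choice of $w$.* Choose $w\in\Omega$ that is not orthogonal to any nonzero $\mathcal Z_{ij}$ with $j\ge q$. This excludes only finitely many proper subspaces. The index $k-1$ is a cut and $X_{k-1}=\Psi'$, so $\Psi'\in\mathcal G(\mathcal H)$. It remains to check each pair $(i,j)$.

If $j<q$, then $b\in\mathcal F'_j\subseteq\mathcal N'_{ij}$. If $j\ge q$ and $\mathcal Z_{ij}\ne0$, then $b\in\mathcal N'_{ij}$ by (11) and the choice of $w$. In both situations $\mathcal N'_{ij}=\mathcal N_{ij}$, and $\Psi'$ agrees with $\Psi$ modulo this subspace. So $\Psi'$ passes because $\Psi$ does.

Finally, let $j\ge q$ and $\mathcal Z_{ij}=0$. By (10) and (12),
$$\dim\mathcal M_{ij}+\dim\mathcal N'_{ij}\ \ge\ \dim\mathcal P_i+\dim\mathcal M_{ij}+\dim\mathcal F'_j\ \ge\ r .$$
If the last inequality is strict, then $\Psi'$ passes. Otherwise $i$ and $j$ are cuts, and $\Psi'$ passes by (13), Lemma 4, and $w\in\Omega$. ∎

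## VI. Reachability Analysis of the State Transition Matrix

We now combine Lemma 1 with Propositions 1 and 2.

*Proof of Theorem 1.* The condition $P_H\Psi=P_H$ means that $\Psi\in\mathcal G(\mathcal H)$.

**i) ⇒ ii).** Let $X$ solve (5) with $X(T)=\Psi$. Then $\det X(\tau)>0$ for all $\tau$. Integrating (5) gives $\operatorname{range}(X(c)-X(a))\subseteq\mathcal V[a,c]$, so $X(c)X(a)^{-1}\in\mathcal G(\mathcal V[a,c])$ for all $a\le c$. Apply this to $[0,s]$, $[s,t]$, and $[t,T]$.

**ii) ⇒ iii).** Write $\Psi=g_3g_2g_1$ as in ii). All three factors lie in $\mathcal G(\mathcal H)$, and so does $\Psi$. Apply Lemma 4 with $X=g_1$ and $Y=g_2g_1$, and then Lemma 2.

**iii) ⇒ i).** By Lemma 1, there is a partition $0=\tau_0<\dots<\tau_\ell=T$ into divisible intervals. Put $\mathcal V_h=\mathcal V[\tau_{h-1},\tau_h]$. Form a list $b_1,\dots,b_k$ by writing three consecutive copies of a basis of $\mathcal V_1$, then three copies of a basis of $\mathcal V_2$, and so on. This list spans $\mathcal H$.

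Fix $i\le j$. These indices split the list into three consecutive parts, and they break at most two copies of any basis. So each nonzero $\mathcal V_h$ has a copy of its basis lying wholly in one part. Label $h$ by the number, 1, 2, or 3, of such a part. If $\mathcal V_h=0$, give $h$ the label of $h-1$, or the label 1 when $h=1$.

The labels are nondecreasing in $h$. Hence there are partition points $s\le t$ with
$$\mathcal V[0,s]\subseteq\mathcal P_i,\qquad\mathcal V[s,t]\subseteq\mathcal M_{ij},\qquad\mathcal V[t,T]\subseteq\mathcal F_j .$$
By Lemmas 2 and 3, $\Psi$ passes $(\mathcal P_i,\mathcal M_{ij},\mathcal F_j)$. Proposition 2 now gives
$$\Psi\in\mathcal G(\mathbb Rb_k)\cdots\mathcal G(\mathbb Rb_1)\subseteq\mathcal G(\mathcal V_\ell)\cdots\mathcal G(\mathcal V_1).$$
Proposition 1 realizes the factor in $\mathcal G(\mathcal V_h)$ on $[\tau_{h-1},\tau_h]$. The concatenated gain is admissible and gives $X(T)=\Psi$.

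**iii) ⇔ iv).** Only iv) ⇒ iii) needs proof. Fix $s\le t$, and let $i=\rho[0,s]$ and $j=\rho[t,T]$. If $i=r$ or $j=r$, then $\mathcal N=\mathcal H$ and (9) holds.

Otherwise $s\le\alpha_i$ and $\omega_j\le t$, with $\mathcal V[0,\alpha_i]=\mathcal V[0,s]$ and $\mathcal V[\omega_j,T]=\mathcal V[t,T]$. Put $s'=\min\{\alpha_i,\omega_j\}$ and $t'=\omega_j$. The interval $[s',t']$ is either contained in $[s,t]$ or a single point. Each subspace of the triple at $(s',t')$ is therefore contained in the corresponding subspace at $(s,t)$. Lemmas 2 and 3 give (3) at $(s,t)$. ∎

**Remark 2.** Once the partition of Lemma 1 is known, the proof constructs a gain for every reachable target. First, form the list $b_1,\dots,b_k$. Second, remove its vectors from the end as in Proposition 2. Each removal needs at most a generic solution of a system of strict linear inequalities. Third, multiply the factors belonging to each divisible interval. Lastly, realize each product by four gains of the form (6).

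## VII. Controllability Analysis of the State Transition Matrix

Theorem 1 gives $\mathcal E_T\subseteq\mathcal R_T$. It remains to decide when every $\Psi\in\mathcal G(\mathcal H)$ passes every triple
$$(\mathcal P,\mathcal M,\mathcal F)=(\mathcal V[0,s],\mathcal V[s,t],\mathcal V[t,T]).$$

*Proof of Theorem 2.* First, assume (4), and let $\Psi\in\mathcal G(\mathcal H)$. Fix $s\le t$ and write $\kappa=\kappa(s,t)$. Since $\Psi$ is invertible, $\dim\mathcal N\ge\kappa$. If $\kappa=0$, then $\mathcal M=\mathcal H$, $\mathcal N=0$, and $\delta=\det\Psi>0$. If $\kappa=r$, then $\mathcal N=\mathcal H$. If $0<\kappa<r$, then (4) gives $\dim\mathcal M+\dim\mathcal N>r$. In each case (9) holds, so $\mathcal E_T=\mathcal R_T$.

Next, suppose that $0<\kappa<r$ and $\dim\mathcal M+\kappa\le r$ at some pair $(s,t)$. Choose an automorphism $\Psi$ of $\mathcal H$ such that one of $\Psi\mathcal P$ and $\mathcal F$ contains the other. After composing with a reflection that fixes $\mathcal P$ if necessary, we may assume $\det\Psi>0$. Extend $\Psi$ by the identity on $\mathcal H^\perp$. Then $\Psi\in\mathcal G(\mathcal H)$ and $\dim\mathcal N=\kappa$.

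If $\Psi$ fails the triple, we are done. Otherwise $\mathcal H=\mathcal M\oplus\mathcal N$ and $\delta>0$, and both summands are nonzero. Choose a basis of $\mathcal M$, and a basis of $\mathcal N$ that extends a basis of the smaller of $\Psi\mathcal P$ and $\mathcal F$. Let $R$ negate one vector in each basis, and fix the other basis vectors and $\mathcal H^\perp$.

Then $R\Psi\in\mathcal G(\mathcal H)$ and $R\Psi\mathcal P=\Psi\mathcal P$. Replacing $\Psi$ by $R\Psi$ leaves $\mathcal N$ unchanged and reverses the sign of $\delta$. So $R\Psi$ fails the triple, and $\mathcal E_T\ne\mathcal R_T$.

The last assertion follows because $\mathcal R_T=\mathrm{GL}^+(n,\mathbb R)$ exactly when $r=n$. ∎

## VIII. Examples

In these examples $A=0$ and $m=1$. A word $(i_1,\dots,i_T)$ denotes the system with $B(t)=e_{i_h}$ on $[h-1,h)$, where $e_1,\dots,e_n$ is the standard basis. During that interval, only row $i_h$ of $\Phi$ can change.

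### A. One piece

Take the word $(1,2,\dots,n)$. At the pair $(0,j)$, condition (3) says that the $j$th leading principal minor of $\Phi_{\rm f}$ is positive. These $n$ conditions also suffice, since moving the rows to their targets along straight lines then keeps the determinant positive. For $n\ge2$, the set $\mathcal E_T$ is not dense in $\mathrm{GL}^+(n,\mathbb R)$, although $W[0,T]=I$.

### B. Two pieces without controllability

Take the word $(1,2,\dots,n,n-1,\dots,1)$ with $n\ge2$, so $T=2n-1$. Both halves of $[0,T]$ have Gramian rank $n$. Hence condition ii) of Theorem 1 holds for every target when $s=t$. At $(s,t)=(1,T-1)$, however, $\kappa=1$ and $\rho[s,t]=n-1$, so (4) fails.

For $n=3$, we have $\alpha_i=i$ and $\omega_j=5-j$. Of the nine pairs in Theorem 1 iv), only $(1,4)$ and $(2,3)$ restrict a target with positive determinant. They show that $\Phi_{\rm f}\in\mathrm{GL}^+(3,\mathbb R)$ is unreachable exactly when its first column is a negative multiple of $e_1$ or its last row is a negative multiple of $e_3^{\mathsf T}$.

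### C. Controllability without three pieces

Take $n=3$ and the word $(1,2,3,1,2,3)$. A subinterval of rank three contains at least two of the five switching times in its interior. So $[0,6]$ does not have three pieces.

If $\kappa(s,t)=2$, then $[s,t]\supseteq[2,4]$ and $\rho[s,t]\ge2$. If $\kappa(s,t)=1$, then $[s,t]\supseteq[1,5]$ and $\rho[s,t]=3$. Thus (4) holds, and (2) is controllable.

## IX. Concluding Remarks

We have solved the reachability and controllability problems for the state transition matrix posed in [4], without the five-piece assumption. The reachable set is described by a linear constraint and finitely many Gramian tests. It equals the set found in [4] exactly when the rank condition (4) holds.

The construction gives no estimate on the size of the gain, and it does not select the gain continuously in the target. A continuous selection is already impossible for constant controllable pairs with $n\ge2$ [2]. It would be of interest to characterize the LTV systems that admit one on all of $\mathcal E_T$.

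## Appendix

*Proof of Lemma 1.* Fix $a<T$. The subspaces $\mathcal V[a,\tau]$ are nested, so they equal a fixed subspace $\mathcal V$ for all $\tau$ in some interval $(a,a+\varepsilon]$. Let $c$ lie in this interval. By lower semicontinuity of rank, there is $c'\in(a,c)$ with $\mathcal V[c',c]=\mathcal V$. Repeating this step twice, starting from $c'$, shows that $[a,c]$ is divisible. Symmetrically, for each $c>0$, the interval $[a,c]$ is divisible for all $a<c$ close enough to $c$.

Let $\Theta$ be the set of $t\in(0,T]$ such that $[0,t]$ has a finite partition into divisible intervals. The first observation shows that $\Theta$ is nonempty. The second shows that $\sup\Theta\in\Theta$. The first then rules out $\sup\Theta<T$. ∎

*Proof of Lemma 2.* Write $W[s,t]=EE^{\mathsf T}$ and $N[s,t]=DD^{\mathsf T}$, where $E$ and $D$ have full column rank. Their ranges are $\mathcal M$ and $\mathcal N\oplus\mathcal H^\perp$. Hence the first alternatives in (3) and (9) agree. Also,
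$$\Psi W[s,t]+N[s,t]=[\,\Psi E\ \ D\,]\,[\,E\ \ D\,]^{\mathsf T}.$$
Suppose that the first alternatives fail, so $[\,E\ \ D\,]$ has at most $n$ columns. The product is singular unless $[\,E\ \ D\,]$ is square and invertible, that is, unless $\mathcal H=\mathcal M\oplus\mathcal N$. In that case,
$$[\,\Psi E\ \ D\,]=[\,E\ \ D\,]\begin{bmatrix}C&0\\ *&I\end{bmatrix},$$
where $C$ represents $\pi\Psi|_{\mathcal M}$. The determinant in (3) then equals $\delta\,(\det[\,E\ \ D\,])^2$. ∎

*Proof of Corollary 1.* i) Each alternative in (3) is an open condition on $\Psi$. Openness follows from Theorem 1 iv).

Assume the stated rank condition, and fix one of the finitely many test pairs $(s,t)$. On the affine space $\{\Psi:P_H\Psi=P_H\}$, we have
$$\dim\mathcal N=\min\{r,\dim\mathcal P+\dim\mathcal F\}$$
outside the zero set of a nonzero polynomial. Take $\Psi\in\mathcal G(\mathcal H)$ with this property. If $\mathcal N=\mathcal H$, then $\Psi$ passes. Otherwise $\dim\mathcal M+\dim\mathcal N>r$, unless $\mathcal H=\mathcal P\oplus\mathcal M\oplus\mathcal F$. In that last case, the rank condition at $s$ and at $t$ forces each of $\mathcal P$ and $\mathcal F$ to be $0$ or $\mathcal H$. Since $\mathcal N\ne\mathcal H$, both are $0$, and $\delta=\det\Psi>0$. This proves density.

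If the rank condition fails at $t$, then $\mathcal H=\mathcal V[0,t]\oplus\mathcal V[t,T]$ with both summands nonzero. At the pair $(0,t)$, these summands are $\mathcal M$ and $\mathcal N$ for every $\Psi$. The subset of $\mathcal G(\mathcal H)$ on which $\delta<0$ is open, and it contains a map that acts as a reflection on each summand. So $\mathcal E_T$ is not dense.

With two pieces, one of $\rho[0,t]$ and $\rho[t,T]$ equals $r$ for each $t$, so the rank condition holds.

ii) Let $[0,t_1]$, $[t_1,t_2]$, and $[t_2,T]$ be three pieces. If $\kappa(s,t)<r$, then $s<t_1$ and $t>t_2$. Hence $\rho[s,t]=r$, and (4) holds.

For necessity we may assume $r\ge1$. If $\omega_{r-1}\le\alpha_{r-1}$, then (4) fails at $s=t=\alpha_{r-1}$. So $\mathcal E_T=\mathcal R_T$ forces $\alpha_{r-1}<\omega_{r-1}$, and any time strictly between them splits $[0,T]$ into two pieces.

iii) See Section VIII-B. ∎

*Proof of Corollary 2.* Put $J=\Phi_A(0,\theta)$. Periodicity gives $\mathcal V[a+\theta,c+\theta]=J\mathcal V[a,c]$. Thus $\mathcal V[0,h\theta]=\sum_{l=0}^{h-1}J^l\mathcal V[0,\theta]$. Once this sequence of subspaces repeats a value it is constant, so it increases strictly up to $h=\mu$. Hence $\mu\le n$, and $\mu=n$ implies $\rho[0,\theta]=1$.

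First, let $T=(2\mu+1)\theta$, and suppose that (4) fails at $(s,t)$. Since $\kappa<n$, we have $s<\mu\theta$ and $t>(\mu+1)\theta$. From $\mathcal P+\mathcal V[s,\mu\theta]=\mathbb R^n$ we get
$$\rho[s,\mu\theta]\ge n-\kappa\ge\dim\mathcal M,$$
so $\mathcal M=\mathcal V[s,\mu\theta]$. Then $J\mathcal M=\mathcal V[s+\theta,(\mu+1)\theta]\subseteq\mathcal M$, and hence $J\mathcal M=\mathcal M$. As $\mathcal M$ contains $J^\mu\mathcal V[0,\theta]$, it equals $\mathbb R^n$. This contradicts $\dim\mathcal M\le n-\kappa<n$.

So $2\mu+1$ periods suffice. This proves the first assertion when $\mu<n$.

Next, let $\mu=n$. Then $\mathcal V[h\theta,(h+1)\theta]=\mathbb RJ^hb$ for some vector $b$, and any $n$ consecutive vectors $J^hb$ form a basis. Take $T=2n\theta$ and a pair $(s,t)$ with $0<\kappa<n$. Put $p=\rho[0,s]$ and $f=\rho[t,T]$.

Let $p\le h\le 2n-1-f$. Then $\hat B$ vanishes almost everywhere on $[h\theta,(h+1)\theta]\setminus[s,t]$. Otherwise $\mathcal P$ would contain $p+1$ independent vectors, or $\mathcal F$ would contain $f+1$. Hence $J^hb\in\mathcal M$ for all these $h$, and
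$$\rho[s,t]+\kappa\ge\min\{n,\,2n-p-f\}+\max\{p,f\}>n .$$
So $2n$ periods suffice.

Finally, if $\mu=n\ge2$ and $T=(2n-1)\theta$, the pair $((n-1)\theta,n\theta)$ has $\kappa=n-1$ and $\rho[s,t]=1$. It violates (4). The case $\mu=n$ occurs in every dimension: take $A=\operatorname{diag}(1,\dots,n)$ and $B(t)=e^{At}(1,\dots,1)^{\mathsf T}$ on $[0,\theta)$, extended periodically. ∎
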